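\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\half}{\tfrac12}
\newcommand{\bv}{\boldsymbol{b}}
\newcommand{\pv}{\boldsymbol{p}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\wv}{\boldsymbol{w}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\phiv}{{\boldsymbol{\phi}}}
\newcommand{\psiv}{{\boldsymbol{\psi}}}
\newcommand{\thetav}{{\boldsymbol{\theta}}}

\title{Add and Carry: A Short Proof of the ARM Gradient\\
for Stochastic Binary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To show that the augment-REINFORCE-merge (ARM) gradient of Yin and Zhou is
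unbiased, it is enough to add the Bernoulli probabilities to uniform noise and
keep track of the carry. The carry is a Bernoulli sample, the remainder is again
uniform, and the score function equals the noise minus the remainder.
Substituting this difference into the derivative of a finite sum gives the two
terms of ARM at once, in every dimension and for every objective. The proof
evaluates no integral, differentiates under no integral sign, and uses neither
conditioning nor antithetic averaging.
\end{abstract}

\section{Introduction}

Let $f$ be a real function of a binary vector $\zv=(z_1,\ldots,z_V)^T$ whose
entries are independent Bernoulli variables with logits $\phiv\in\mathbb{R}^V$.
Training a model with such latent variables calls for the gradient of
\begin{equation}\label{eq:obj}
\cE(\phiv)=\sum_{\zv\in\{0,1\}^V}f(\zv)\,q_\phiv(\zv),
\qquad
q_\phiv(\zv)=\prod_{v=1}^V\frac{e^{\phi_vz_v}}{1+e^{\phi_v}}.
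\end{equation}
The sum has $2^V$ terms, so the gradient is estimated by sampling. The standard
choice, REINFORCE \citep{williams}, multiplies $f(\zv)$ by the score
$\nabla_\phiv\log q_\phiv(\zv)$. The ARM estimator of \citet{arm} instead
multiplies a difference of two values of $f$ by centered uniform noise. Their
main theorem says that it is unbiased.

\citet{arm} give two derivations. One represents a Bernoulli variable by a race
between exponential variables, applies REINFORCE to those, and integrates out a
gamma variable. The other writes the gradient for $V=1$ in closed form and
matches it with two integrals of $1-2u$. Both reach general $V$ by conditioning
on the other coordinates. Presentations that likewise start from $V=1$ appear in
\citet{andriyash}, \citet{u2g}, and \citet{arms}. The shortest published
derivation we know is that of \citet{disarm}, followed by \citet{storchastic}
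and \citet{kunes}, which applies REINFORCE to a logistic location family. The
exponential, direct, and logistic derivations share a plan. They first establish
a one-sided estimator, called augment-REINFORCE (AR), and then average it with
its mirror image.

We give a proof that needs neither stage. It rests on the identity
$\lfloor u+p\rfloor-p=u-\{u+p\}$, where $\{\cdot\}$ is the fractional part. This
identity is classical. It gives the well-known proof of the Hecke--Ostrowski
theorem on bounded remainder intervals
\citep[see][Theorem~2.6]{grepstad}. Drawing a bit as $\lfloor u+p\rfloor$ is
stochastic rounding \citep[see, e.g.,][]{rounding}, and detecting a carry by
$\{u+p\}<p$ is the usual overflow test for unsigned addition. Our last step, in
which two expectations are made to share their random numbers, is the ``merge''
idea of \citet{arm}. What is new, to our knowledge, is the observation that the
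carry identity turns ordinary REINFORCE directly into ARM.

\section{The ARM estimator as a carry identity}\label{sec:main}

We state the theorem, prove it, and then compare the proof with earlier ones.
Write $\sigma(\phi)=e^\phi/(1+e^\phi)$, so that $\sigma(-\phi)=1-\sigma(\phi)$,
and write $\ind{\cdot}$ for an indicator. The sigmoid, indicators, and the
addition of scalars act on vectors coordinate by coordinate.

\begin{theorem}[ARM; Theorem 1 of \citealp{arm}]\label{thm:arm}
Let $V\ge1$, $f:\{0,1\}^V\to\mathbb{R}$, and $\phiv\in\mathbb{R}^V$ be
arbitrary. If $\uv$ is uniform on $[0,1)^V$, then
\begin{equation}\label{eq:arm}
\nabla_\phiv\cE(\phiv)
=\E\Big[\big(f(\ind{\uv>\sigma(-\phiv)})-f(\ind{\uv<\sigma(\phiv)})\big)
(\uv-\half)\Big].
\end{equation}
\end{theorem}

\subsection{Derivation via addition modulo one}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:arm}]
Put $\pv=\sigma(\phiv)$ and split $\uv+\pv$ into integer and fractional parts:
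\begin{equation}\label{eq:carry}
\uv+\pv=\zv+\wv,\qquad \zv\in\{0,1\}^V,\quad \wv\in[0,1)^V.
\end{equation}
The map $u_v\mapsto w_v$ translates $[0,1-p_v)$, where $z_v=0$, onto $[p_v,1)$,
and translates $[1-p_v,1)$, where $z_v=1$, onto $[0,p_v)$. Hence $\wv$ is
uniform on $[0,1)^V$, $\zv\sim q_\phiv$, and almost surely
\[
\zv=\ind{\uv>1-\pv}=\ind{\wv<\pv}.
\]
By \eqref{eq:obj} the score $\nabla_\phiv\log q_\phiv$ at $\zv$ is $\zv-\pv$,
which by \eqref{eq:carry} equals $(\uv-\half)-(\wv-\half)$. Differentiating the
finite sum \eqref{eq:obj} therefore gives
\begin{equation}\label{eq:split}
\nabla_\phiv\cE(\phiv)=\E\big[f(\zv)(\zv-\pv)\big]
=\E\big[f(\ind{\uv>1-\pv})(\uv-\half)\big]
-\E\big[f(\ind{\wv<\pv})(\wv-\half)\big].
\end{equation}
As $\wv$ is uniform, we may replace it by $\uv$ in the last expectation, and
this is \eqref{eq:arm}.
\end{proof}

This is the entire proof. It depends on nothing in the rest of the paper.

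\subsection{Comparison with earlier derivations}

The earlier proofs are not long, so Table~\ref{tab:compare} compares them by the
steps a reader must check. We take the logistic argument in its most favorable
form. \citet{disarm} present it for $V=1$, but it runs in any dimension without
conditioning, as written out in Appendix~\ref{app:logistic}.

We also count the earlier observation closest to ours as a fourth proof.
\citet[Section~3]{disarm} note that conditioning the AR estimator on the binary
sample gives REINFORCE. They use this to compare variances, but it can be read
backward. For $\zv=\ind{\uv<\pv}$, compute $\E[1-2\uv\mid\zv]=\zv-\pv$, apply
the tower rule to obtain AR, and average over $\uv$ and $1-\uv$.

\begin{table}[ht]
\centering\small
\caption{Steps used to prove Theorem~\ref{thm:arm}, besides an elementary
derivative and the generation of a Bernoulli variable from noise, which all five
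proofs share.}
\label{tab:compare}
\smallskip
\begin{tabular}{lccccc}
\toprule
 & Exponential & Direct & Logistic & Conditional & Carry\\
\midrule
Non-uniform continuous noise      & yes & --  & yes & --  & --\\
Differentiation under an integral & yes & --  & yes & --  & --\\
Evaluation of an integral or mean & yes & yes & --  & yes & --\\
Conditioning                      & yes & yes & --  & yes & --\\
A symmetry of the noise           & swap & reflection & reflection
                                  & reflection & shift\\
\bottomrule
\end{tabular}
\end{table}

Each proof uses one symmetry of the noise. In the earlier ones, the symmetry
only produces the second evaluation of $f$, and a separate argument must justify
the weight $\uv-\half$. The shift \eqref{eq:carry} does both jobs, because it
expresses the score through the noise sample by sample. It also explains the
shape of \eqref{eq:arm}. The two thresholds test for the same carry before and
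after the addition, and the minus sign is the one in $\zv-\pv=\uv-\wv$.

\subsection{Consequences for variance reduction}

Only the marginal laws of $\uv$ and $\wv$ matter on the right of
\eqref{eq:split}. Thus
\[
G(\uv,\uv')=f(\ind{\uv>1-\pv})(\uv-\half)-f(\ind{\uv'<\pv})(\uv'-\half)
\]
is an unbiased gradient estimator for any two uniform vectors $\uv$ and $\uv'$,
however they are coupled. Four familiar estimators arise in this way, up to null
sets:
\begin{itemize}
\item $\uv'=\{\uv+\pv\}$ gives REINFORCE, $f(\zv)(\zv-\pv)$;
\item $\uv'=\uv$ gives ARM;
\item $\uv'=1-\uv$ gives AR, $f(\ind{\uv'<\pv})(1-2\uv')$;
\item $\uv'$ independent of $\uv$ gives the mean of two independent AR
estimates, based on $1-\uv$ and $\uv'$.
\end{itemize}
The next statement therefore contains both the variance inequalities of
\citet[Proposition~3]{arm} and the comparison of REINFORCE with AR in
\citet{disarm}. Its proof is in Appendix~\ref{app:proofs}.

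\begin{proposition}[AR is the worst coupling]\label{prop:var}
In each coordinate, no coupling gives $G$ a larger variance than AR. If $f\ge0$
or $f\le0$, then in each coordinate the variance of ARM is also at most that of
the mean of two independent AR estimates.
\end{proposition}

\section{Backpropagation through several binary layers}

For completeness we record the passage from one layer to many, which is due to
\citet[Propositions~6 and~7]{arm} and needs no change. Fix an input $\bv_0$. For
$t=1,\ldots,T$, draw $\bv_t\sim q_{\phiv_t}$, where the logits
$\phiv_t=\mathcal{T}_{\thetav_t}(\bv_{t-1})$ are differentiable in the layer's
own parameter $\thetav_t$, with Jacobian $J_t$. For a fixed function $f$ of all
the layers, let $F_t(\bv)=\E[f(\bv_{1:T})\mid\bv_{1:t-1},\,\bv_t=\bv]$.

\begin{proposition}[Layerwise ARM]\label{prop:layers}
If $\uv_t$ is uniform and independent of $\bv_{1:t-1}$, then
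\[
\nabla_{\thetav_t}\E[f(\bv_{1:T})]
=\E\Big[\big(F_t(\ind{\uv_t>\sigma(-\phiv_t)})
-F_t(\ind{\uv_t<\sigma(\phiv_t)})\big)\,J_t^{\top}(\uv_t-\half)\Big].
\]
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. In variational inference, $f$ also
depends on $\thetav_t$ through a term $-\log q(\bv_{1:T})$, where $q$ is the
joint law of the layers. The formula still holds, since the extra contribution
is $-\sum_{\bv_{1:T}}\nabla_{\thetav_t}q(\bv_{1:T})=0$.

\section{Conclusion}

The ARM theorem follows from the equation $\uv+\pv=\zv+\wv$ and the fact that a
shift modulo one preserves the uniform law. REINFORCE is already a difference of
two terms, one a function of the noise before the addition and the other a
function of the noise after it. Feeding the same noise to both terms gives ARM.

\begin{thebibliography}{10}

\bibitem[Andriyash et~al.(2018)]{andriyash}
Evgeny Andriyash, Arash Vahdat, and Bill Macready.
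Improved gradient-based optimization over discrete distributions.
arXiv:1810.00116, 2018.

\bibitem[Dimitriev and Zhou(2021)]{arms}
Alek Dimitriev and Mingyuan Zhou.
ARMS: Antithetic-REINFORCE-multi-sample gradient for binary variables.
In \emph{ICML}, 2021. arXiv:2105.14141.

\bibitem[Dong et~al.(2020)]{disarm}
Zhe Dong, Andriy Mnih, and George Tucker.
DisARM: An antithetic gradient estimator for binary latent variables.
In \emph{NeurIPS}, 2020. arXiv:2006.10680.

\bibitem[El~Arar et~al.(2026)]{rounding}
El-Mehdi El~Arar, Massimiliano Fasi, Silviu-Ioan Filip, and Mantas Mikaitis.
What is new in stochastic rounding: A survey on theory, hardware, and
applications. arXiv:2603.06060, 2026.

\bibitem[Grepstad and Lev(2014)]{grepstad}
Sigrid Grepstad and Nir Lev.
Sets of bounded discrepancy for multi-dimensional irrational rotation.
arXiv:1404.0165, 2014.

\bibitem[Kunes et~al.(2022)]{kunes}
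Russell~Z. Kunes, Mingzhang Yin, Max Land, Doron Haviv, Dana Pe'er, and Simon
Tavar\'e.
Gradient estimation for binary latent variables via gradient variance clipping.
arXiv:2208.06124, 2022.

\bibitem[van Krieken et~al.(2021)]{storchastic}
Emile van Krieken, Jakub~M. Tomczak, and Annette ten Teije.
Storchastic: A framework for general stochastic automatic differentiation.
arXiv:2104.00428, 2021.

\bibitem[Williams(1992)]{williams}
Ronald~J. Williams.
Simple statistical gradient-following algorithms for connectionist reinforcement
learning. \emph{Machine Learning}, 8:229--256, 1992.

\bibitem[Yin and Zhou(2019)]{arm}
Mingzhang Yin and Mingyuan Zhou.
ARM: Augment-REINFORCE-merge gradient for stochastic binary networks.
In \emph{ICLR}, 2019. arXiv:1807.11143.

\bibitem[Yin et~al.(2020)]{u2g}
Mingzhang Yin, Nhat Ho, Bowei Yan, Xiaoning Qian, and Mingyuan Zhou.
Probabilistic best subset selection via gradient-based optimization.
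arXiv:2006.06448, 2020.

\end{thebibliography}

\appendix

\section{The logistic derivation, for comparison}\label{app:logistic}

Here is the argument of \citet[Section~2.1]{disarm} for general $V$, at the
level of detail of Section~\ref{sec:proof}. Let $\xv\in\mathbb{R}^V$ have
density $r_\phiv(\xv)=\prod_v\sigma'(x_v-\phi_v)$. Then
$P(x_v>0)=1-\sigma(-\phi_v)=\sigma(\phi_v)$, so
\[
\cE(\phiv)=\int_{\mathbb{R}^V} f(\ind{\xv>0})\,r_\phiv(\xv)\,d\xv .
\]
From $\sigma'=\sigma(1-\sigma)$ one finds
$\nabla_\phiv\log r_\phiv(\xv)=2\sigma(\xv-\phiv)-1$. Its entries lie in
$[-1,1]$, so
$|\partial r_\psiv/\partial\psi_v|\le r_\psiv\le e^{\|\psiv-\phiv\|_1}r_\phiv$,
and dominated convergence permits differentiation under the integral. By the
probability integral transform, $\uv=\sigma(\xv-\phiv)$ is uniform, and $x_v>0$
exactly when $u_v>\sigma(-\phi_v)$. Hence
\[
\nabla_\phiv\cE(\phiv)
=\E\big[f(\ind{\xv>0})(2\sigma(\xv-\phiv)-1)\big]
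=\E\big[f(\ind{\uv>\sigma(-\phiv)})(2\uv-1)\big].
\]
Since $1-\uv$ is also uniform, the gradient equals
$\E[f(\ind{\uv<\sigma(\phiv)})(1-2\uv)]$ as well. Averaging the two expressions
gives \eqref{eq:arm}.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Fix $v$ and write $G_v=A(\uv)-B(\uv')$, where
\[
A(\uv)=f(\ind{\uv>1-\pv})(u_v-\half),\qquad
B(\uv')=f(\ind{\uv'<\pv})(u'_v-\half)=-A(1-\uv').
\]
Then $\var[G_v]=C-2\E[AB]$, where $C$ does not depend on the coupling. Since
$\E[B^2]=\E[A^2]$, the Cauchy--Schwarz inequality gives $\E[AB]\ge-\E[A^2]$.
Equality holds for AR, where $B=-A$, which proves the first claim. Under the
independent coupling, $\E[AB]=-(\E[A])^2\le0$. Under the coupling $\uv'=\uv$,
the product $AB$ is $(u_v-\half)^2$ times two values of $f$, so it is
nonnegative when $f$ has one sign. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:layers}]
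The objective is the finite sum
\[
\sum_{\bv_{1:t-1}}q(\bv_{1:t-1})\sum_{\bv}q_{\phiv_t}(\bv)\,F_t(\bv),
\]
which depends on $\thetav_t$ only through $\phiv_t$. Apply the chain rule and
Theorem~\ref{thm:arm} to each inner sum.
\end{proof}

\end{document}
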